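# How Many Right Inverses Does Data-Driven Reachability Analysis Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven reachability analysis encloses an unknown linear system in a matrix zonotope built from a right inverse of the data matrix. Every right inverse gives a valid enclosure, so several can be intersected. We determine how many are needed for a system with $n$ states, $m$ inputs and a full-dimensional noise zonotope. If the set of models consistent with the data is bounded and has interior points, then $n+1$ right inverses enclose it within a factor $(n(n+m)+1)^2$, whatever the number $T$ of samples. For bounded, persistently exciting data and a noise density bounded above and below on the noise zonotope, the best error attainable with $k\ge2$ right inverses has exact order $T^{-1/(\lfloor n/k\rfloor+1)}$ in probability. A single right inverse never converges. Thus $n+1$ right inverses are necessary and sufficient for the rate $1/T$. Under the same assumptions, we also find the exact rate obtained by intersecting convex one-step reachable sets, for initial state-input zonotopes that exclude the origin. It can be as slow as $T^{-1/n}$ even when all right inverses are used.

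**Keywords:** Reachability analysis, matrix zonotope, right inverse, set-membership identification.

## 1. Introduction

A reachable set computed from noisy data is guaranteed only if it accounts for every model that could have produced the data. Alanwar et al. (2021) achieve this with the matrix zonotope $(X_+-\mathcal M_w)H$, where $H$ is any right inverse of the data matrix. Their guarantee holds for all $H$ simultaneously. We therefore ask what is gained by using several right inverses on the same data, and how many it takes to recover the information in the data.

Later work has reduced the conservatism in other ways. Alanwar et al. (2023) fix the pseudoinverse and add equality constraints. This represents the consistent models exactly, with a number of generators proportional to $T$. Xie et al. (2026b) enclose that constrained set in a new matrix zonotope. The closest work is Xie et al. (2026a), which optimizes a single right inverse by a second-order cone program. Model sets from successive batches of data have also been intersected for online refinement (Zhang et al., 2026). We know of no earlier bound on what a given number of right inverses can achieve.

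The benchmark is the exact consistent set, whose convergence is studied by Bai et al. (1998), Li et al. (2024) and Xu and Li (2024). For box-bounded noise with enough mass near the boundary, it shrinks at rate $1/T$ up to logarithms, and this rate is minimax optimal (Zeng et al., 2025). Its interval hull inherits the rate. Our subject is whether, and how, the matrix zonotope formula itself attains it.

Two ingredients come from earlier work. Lemma 4 is the usual covering argument of set-membership analysis. Theorem 1(b) adapts the maximal-volume selection used for quantitative Helly theorems (Ivanov and Naszódi, 2022; Almendra-Hernández et al., 2022). Those theorems retain up to $2n(n+m)$ constraints, and the new step is to fit a sufficient system of constraints into $n+1$ right inverses.

For a full-dimensional noise zonotope, the contributions are the following:

- For data of full rank, the intersection over all right inverses is the exact consistent set. If that set has interior points, $n+1$ right inverses approximate it within a factor that depends only on the dimensions (Theorem 1).
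- For random data satisfying Assumption 2 and persistent excitation, we determine the optimal rate for every fixed number of right inverses. The lower bound covers all choices, including those made with knowledge of the true system (Theorem 2). Explicit linear programs attain it (Theorem 3).
- In the same setting, and for initial state-input zonotopes that exclude the origin, we determine the rate obtained by intersecting after one propagation step (Theorem 4).

Section 2 states the problem. Sections 3 and 4 treat arbitrary and random data, and Section 5 turns to reachable sets. Section 6 works out an example, and Section 7 concludes.

## 2. Preliminaries and Problem Statement

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $d_H$ for the Hausdorff distance.

Consider the system $x^+=Ax+Bu+w$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w\in\mathcal Z_w$. Put $d=n+m$ and $\Theta_*=[A\ B]$. The data are $T$ transitions from state-input vectors $z_t\in\mathbb R^d$ to states $x_t^+$, with unknown noise $w_t$. Collecting these as columns gives
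$$X_+=\Theta_*D+\hat W .$$
Subtracting the known noise center from $X_+$, we may take
$$\mathcal Z_w=\Big\{\sum_{j=1}^{\gamma}\beta_jg_j:\ |\beta_j|\le1\Big\},$$
whose support function is $h(y)=\sum_j|y^\top g_j|$.

**Assumption 1.** The zonotope $\mathcal Z_w$ is full-dimensional. We number its generators so that $g_1,\dots,g_n$ are independent.

Let $\mathcal M_w$ be the set of $n\times T$ matrices with all columns in $\mathcal Z_w$. The consistent models form the set
$$\mathcal M_{A,B}=\{\Theta:\ X_+-\Theta D\in\mathcal M_w\}.$$
A *right inverse* is a matrix $H$ with $DH=I$. Its matrix zonotope is
$$\mathcal M(H)=(X_+-\mathcal M_w)H=\Theta_*+(\hat W-\mathcal M_w)H .\tag{1}$$
It contains $\mathcal M_{A,B}$ (Alanwar et al., 2021, Theorem 1). We often use the identity $\mathcal M_wv=\|v\|_1\mathcal Z_w$ for $v\in\mathbb R^T$.

**Definition 1.** The error of a model set is $\operatorname{err}(\mathcal M)=\sup_{\Theta\in\mathcal M}\|\Theta-\Theta_*\|$. The best error with $k$ right inverses is
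$$E_k=\inf_{H_1,\dots,H_k}\operatorname{err}\big(\mathcal M(H_1)\cap\dots\cap\mathcal M(H_k)\big),$$
with $E_k=\infty$ if $D$ has no right inverse.

The infimum is taken after the data are drawn. It covers the pseudoinverse, optimized inverses, and inverses of data batches padded with zero rows. Our goal is to determine $E_k$.

The rates, but not Section 3, need a noise model.

**Assumption 2.** For some filtration $(\mathcal F_t)$, the vector $z_t$ is $\mathcal F_{t-1}$-measurable and $\|z_t\|\le\rho$. The noise $w_t$ is $\mathcal F_t$-measurable, and its conditional density given $\mathcal F_{t-1}$ lies between $p_->0$ and $p_+<\infty$ on $\mathcal Z_w$.

Fix $\mu>0$ and let $\mathcal E_T$ be the event $DD^\top\succeq\mu TI$. The data are *persistently exciting* if $\mathbb P(\mathcal E_T)\to1$.

One example is a single trajectory of a Schur stable system from a fixed initial state. Take i.i.d. noise with such a density and, independently, bounded i.i.d. inputs with nonsingular covariance. Then $\mathbb E[z_{t+1}z_{t+1}^\top\mid\mathcal F_{t-1}]\succeq2\mu I$ for some $\mu>0$, and Azuma's inequality gives persistent excitation.

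Positive constants $c,C$ may change from line to line. They depend on $k,d,\mathcal Z_w,\rho,\mu,p_\pm$ and on vectors or sets declared fixed, but never on $T$, $\varepsilon$ or $\delta$.

For $w=\sum_j\beta_jg_j$ with $|\beta_j|\le1$, we have
$$h(y)-y^\top w=\sum_j|y^\top g_j|\,\big|\operatorname{sgn}(y^\top g_j)-\beta_j\big|.\tag{2}$$
The face of $\mathcal Z_w$ exposed by $y$ has codimension
$$\operatorname{cd}(y)=n-\dim\operatorname{span}\{g_j:\ y^\top g_j=0\}.$$

**Lemma 1.** *Fix $y\ne0$. For $0<\varepsilon\le1$, the cap $\{w\in\mathcal Z_w: h(y)-y^\top w\le\varepsilon\}$ has volume between $c\varepsilon^{\operatorname{cd}(y)}$ and $C\varepsilon^{\operatorname{cd}(y)}$.*

*Proof.* By (2), the cap lies within distance $C\varepsilon$ of the exposed face. This gives the upper bound.

For the lower bound, choose a basis of generators of which $n-\operatorname{cd}(y)$ are orthogonal to $y$. Let the coefficients of these range over $[-1,1]$. Let those of the other basis generators range over the part of $[-1,1]$ within $c\varepsilon$ of $\operatorname{sgn}(y^\top g_j)$. Set all remaining coefficients to $\operatorname{sgn}(y^\top g_j)$. The resulting parallelotope lies in the cap and has volume at least $c\varepsilon^{\operatorname{cd}(y)}$. ∎

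## 3. Intersecting Matrix Zonotopes for Arbitrary Data

In this section, Assumption 1 holds and $D$ has full row rank. Then $\mathcal M_{A,B}$ is a bounded polytope, defined by
$$\langle yz_t^\top,\Theta\rangle\le y^\top x_t^++h(y),\qquad t\le T,\quad y\text{ a facet normal of }\mathcal Z_w.\tag{3}$$

Given $d$ samples with independent $z_t$, their *sample inverse* is the inverse of the corresponding submatrix of $D$, padded with zero rows. It maps each chosen $z_t$ to the $t$-th unit vector. Its matrix zonotope therefore satisfies (3) for the chosen samples.

A right inverse can also combine samples so as to be exact in a prescribed direction.

**Lemma 2.** *Let $Y\in\mathbb R^{n\times d}$ have rank $n$. There is a right inverse $H$, with at most $(n+1)d$ nonzero rows, for which $\langle Y,\cdot\rangle$ has the same maximum on $\mathcal M(H)$ as on $\mathcal M_{A,B}$.*

*Proof.* Let $\omega$ be the maximum on $\mathcal M_{A,B}$. By linear programming duality, the inequality $\langle Y,\Theta\rangle\le\omega$ is a combination of at most $nd$ of the inequalities (3), with multipliers $\lambda_{y,t}\ge0$. Let $\Lambda$ have columns $\Lambda_t=\sum_y\lambda_{y,t}y$. Since $h$ is sublinear,
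$$\Lambda D^\top=Y,\qquad\langle\Lambda,X_+\rangle+\sum_th(\Lambda_t)\le\omega .$$
Take any sample inverse $H_0$ and put
$$H=H_0+(\Lambda^\top-H_0Y^\top)(YY^\top)^{-1}Y .$$
Then $DH=I$ and $YH^\top=\Lambda$, and $H$ has at most $d+nd$ nonzero rows. For $W\in\mathcal M_w$,
$$\langle Y,(X_+-W)H\rangle=\langle\Lambda,X_+-W\rangle\le\omega .$$
The reverse inequality between the maxima follows from $\mathcal M_{A,B}\subseteq\mathcal M(H)$. ∎

**Theorem 1.** *Let Assumption 1 hold and let $D$ have full row rank.*

*(a) The intersection of $\mathcal M(H)$ over all right inverses equals $\mathcal M_{A,B}$.*

*(b) Suppose $\mathcal M_{A,B}$ has interior points, and let $\Theta_c$ be its centroid. There are right inverses $H_1,\dots,H_{n+1}$, each with at most $(n+1)d$ nonzero rows, such that*
$$\mathcal M_{A,B}\subseteq\bigcap_{l=1}^{n+1}\mathcal M(H_l)\subseteq\Theta_c+(nd+1)^2(\mathcal M_{A,B}-\Theta_c).$$

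*Proof.* (a) Matrices of rank $n$ are dense because $d\ge n$. By Lemma 2, the two compact convex sets have the same support function on a dense set, so they are equal.

(b) Put $\ell=nd$ and $\mathcal P=\mathcal M_{A,B}-\Theta_c$. We use the classical Minkowski–Radon inclusion $-\mathcal P\subseteq\ell\mathcal P$, valid for every convex body in $\mathbb R^\ell$ with centroid $0$.

Discard the inequalities (3) with $z_t=0$. Rescale the others to read $\langle a,\Delta\rangle\le1$, where $\Delta=\Theta-\Theta_c$. These matrices $a$ span $\mathbb R^{n\times d}$. Among them, choose $a_s=y_sz_{t_s}^\top$, $s=1,\dots,\ell$, whose vectorizations have the largest absolute determinant. By Cramer's rule, every $a$ is a combination of the $a_s$ with coefficients in $[-1,1]$.

The chosen determinant has $n$ blocks of $d$ rows, and column $s$ of block $i$ is $(y_s)_iz_{t_s}$. Its Laplace expansion along these blocks has a nonzero term. Hence the indices $s$ split into $n$ groups of size $d$, with the $z_{t_s}$ independent within each group. Let $H_1,\dots,H_n$ be the sample inverses of these groups.

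Next choose $\alpha_s\ge1$ such that
$$(\ell+1)\sum_s\alpha_s\le\ell(\ell+1)+1$$
and $Y=-\sum_s\alpha_sa_s$ has rank $n$. This is possible because the $a_s$ form a basis and matrices of rank $n$ are dense. Let $H_{n+1}$ be given by Lemma 2 for this $Y$.

Let $\Theta_c+\Delta$ lie in all $n+1$ matrix zonotopes, and put $\xi_s=\langle a_s,\Delta\rangle$. The first $n$ give $\xi_s\le1$. Since $\langle a_s,\cdot\rangle\ge-\ell$ on $\mathcal P$, the last gives $-\sum_s\alpha_s\xi_s\le\ell\sum_s\alpha_s$. Therefore
$$\sum_s|\xi_s|\le\ell+\sum_s\alpha_s(1-\xi_s)\le\ell+(\ell+1)\sum_s\alpha_s\le(\ell+1)^2 .$$
It follows that $\langle a,\Delta\rangle\le(\ell+1)^2$ for every $a$, which means $\Delta\in(\ell+1)^2\mathcal P$. ∎

## 4. Convergence Rates for Random Data

Put
$$q_k=\lfloor n/k\rfloor+1 .$$
A dimension count explains this number. A noise sample near a face of codimension $j$ tightly constrains $j$ directions of the model, and one right inverse can carry $d$ such samples. Confining $nd$ parameters takes more than $nd$ one-sided constraints, so we need $kj>n$, that is, $j\ge q_k$. Among $T$ samples, the distance to such a face is of order $T^{-1/j}$ at best. We now make this count rigorous in both directions.

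### 4.1 Lower bound

The main difficulty is that a right inverse may mix all $T$ samples with arbitrarily large weights. The next lemma shows that it still imposes no more tight inequalities than $d$ samples do.

Let $\mathcal N$ be the set of unit facet normals of $\mathcal Z_w$. Put $F=2^{|\mathcal N|}$ and $b=\min_{\nu\in\mathcal N}h(\nu)>0$. For $0<\varepsilon\le b$, define
$$I(w)=\{\nu\in\mathcal N:\ \nu^\top w>h(\nu)-\varepsilon\}.$$

**Lemma 3.** *Suppose that $\|z_t\|\le\rho$ and $\dim\operatorname{span}I(w_t)\le j$ for all $t$. For every right inverse $H$, there is a cone $\mathcal K\subseteq\mathbb R^{n\times d}$, defined by at most $jd$ homogeneous linear inequalities, such that*
$$\Delta\in\mathcal K,\quad\|\Delta\|\le\frac{\varepsilon}{2Fd^2\rho}\quad\Longrightarrow\quad\Theta_*+\Delta\in\mathcal M(H).$$

*Proof.* **Step 1: admissible changes of one sample.** For $I=I(w_t)$, consider the cone
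$$\{y:\ \nu^\top y\ge0\text{ for all }\nu\in I\}.$$
It has $w_t$ as an interior point, because $\varepsilon\le b$. Its lineality space $L=I^\perp$ has codimension at most $j$. Choose vectors in the cone that form a basis modulo $L$, and let $K_I$ be the sum of $L$ and their conical hull. We make one such choice for each $I$. The cone $K_I$ is defined by at most $j$ homogeneous inequalities. Checking the facets in $I$ and outside $I$ separately gives
$$y\in K_{I(w_t)},\quad\|y\|\le\varepsilon\quad\Longrightarrow\quad w_t-y\in\mathcal Z_w.\tag{4}$$

**Step 2: aggregating the rows of $H$.** Let $r_t^\top$ be the rows of $H$. For each set $I$ that occurs, each $i\le d$ and each sign, define
$$\psi_{I,i,\pm}=\sum_{t:\,I(w_t)=I}\max\{\pm(z_t)_i,0\}\,r_t\in\mathbb R^d .$$
The identity $DH=I$ says that the $i$-th unit vector equals $\sum_I(\psi_{I,i,+}-\psi_{I,i,-})$. In particular, these vectors span $\mathbb R^d$.

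Choose $d$ of them with the largest absolute determinant, and write $\Psi=[\psi_1\cdots\psi_d]$. By Cramer's rule, each $\psi_{I,i,\pm}$ has coefficients in $[-1,1]$ in this basis. The entries of $\Psi^{-1}$ are thus at most $2F$ in absolute value, and $\|\Psi^{-1}\|\le2Fd$.

By construction, $\psi_s=\sum_t\beta_{s,t}r_t$ with $0\le\beta_{s,t}\le\rho$. Moreover, there is a set $I_s$ such that $\beta_{s,t}=0$ unless $I(w_t)=I_s$.

**Step 3: the cone.** Given $\Delta$, let $y_1,\dots,y_d$ be the columns of $\Delta\Psi^{-\top}$. Define $\mathcal K$ by the conditions $y_s\in K_{I_s}$, $s=1,\dots,d$. These are at most $jd$ homogeneous linear inequalities in $\Delta$. We have
$$\Delta=\sum_sy_s\psi_s^\top=\sum_t\tilde y_tr_t^\top,\qquad\tilde y_t=\sum_s\beta_{s,t}y_s .$$
If $\Delta\in\mathcal K$ obeys the stated norm bound, then $\tilde y_t\in K_{I(w_t)}$ and $\|\tilde y_t\|\le2Fd^2\rho\|\Delta\|\le\varepsilon$. By (4), the matrix $W$ with columns $w_t-\tilde y_t$ belongs to $\mathcal M_w$. Since $\Delta=(\hat W-W)H$, equation (1) finishes the proof. ∎

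**Theorem 2.** *Let Assumption 1 hold.*

*(a) For any data with $\|z_t\|\le\rho$, we have $E_1\ge\operatorname{diam}(\mathcal Z_w)/(2\rho)$.*

*(b) Under Assumption 2, for $k\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$E_k\ge c\,(\delta/T)^{1/q_k}.$$

*Proof.* (a) For a unit vector $z$, the set $\mathcal M(H)z$ is a translate of $\|Hz\|_1\mathcal Z_w$. Its diameter is at most $2\operatorname{err}(\mathcal M(H))$. Also $1=\|DHz\|\le\rho\|Hz\|_1$. These facts give the claim.

(b) If $\dim\operatorname{span}I(w)\ge q_k$, then $w$ lies in $q_k$ slabs of width $\varepsilon$ with independent normals from $\mathcal N$. Such points of $\mathcal Z_w$ occupy volume at most $C\varepsilon^{q_k}$. Take $\varepsilon=c(\delta/T)^{1/q_k}$ with $c$ small. By a union bound, with probability at least $1-\delta$ the hypothesis of Lemma 3 holds with $j=\lfloor n/k\rfloor$.

On this event, take any $k$ right inverses. The intersection of their cones is defined by at most $kjd\le nd$ homogeneous inequalities in $\mathbb R^{n\times d}$. It contains a nonzero matrix. Indeed, either the defining functionals have a nontrivial common kernel, or they form a basis of the dual space and can be given arbitrary values.

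Scale this matrix $\Delta$ to norm $\varepsilon/(2Fd^2\rho)$. Then $\Theta_*+\Delta$ lies in all $k$ matrix zonotopes. ∎

### 4.2 Right inverses that attain the bound

For $y\in\mathbb R^n$ and $\zeta\in\mathbb R^d$, let $v(y,\zeta)$ solve the linear program
$$\min_{v\in\mathbb R^T}\ y^\top X_+v+h(y)\|v\|_1\quad\text{subject to}\quad Dv=\zeta.\tag{5}$$
This program uses only the data and the noise bound. On its feasible set, the objective equals $y^\top\Theta_*\zeta+\sigma(y,v)$, where
$$\sigma(y,v)=y^\top\hat Wv+h(y)\|v\|_1\ge0 .$$
So, when $D$ has full row rank, a minimizer exists. We take a basic one, which has at most $d$ nonzero entries. By (1), every right inverse $H$ and every $z$ satisfy
$$\max_{\Theta\in\mathcal M(H)}y^\top(\Theta-\Theta_*)z=\sigma(y,Hz).\tag{6}$$

**Lemma 4.** *Let Assumptions 1 and 2 hold, and fix $y$ and $\zeta$. For $0<\varepsilon\le1$, outside an event of probability at most $C\exp(-cT\varepsilon^{\operatorname{cd}(y)})$, the event $\mathcal E_T$ implies $\sigma(y,v(y,\zeta))\le C\varepsilon$.*

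*Proof.* We may assume $y\ne0$. By duality,
$$\sigma(y,v(y,\zeta))=\max\{\theta^\top\zeta:\ |y^\top w_t-\theta^\top z_t|\le h(y)\text{ for all }t\}.$$
Put $\kappa=\sqrt{\mu/2}$, and fix a finite $\kappa/(2\rho)$-net of the unit sphere in $\mathbb R^d$. For a net point $u$, call $t$ a *trial* if $|u^\top z_t|\ge\kappa$. Call a trial a *success* if
$$s_ty^\top w_t+h(y)\le\varepsilon,\qquad s_t=\operatorname{sgn}(u^\top z_t).$$
On $\mathcal E_T$ there are at least $\mu T/(2\rho^2)$ trials. Whether $t$ is a trial, and the sign $s_t$, are determined by $\mathcal F_{t-1}$. By Lemma 1, each trial succeeds with conditional probability at least $c\varepsilon^{\operatorname{cd}(y)}$. The probability that this many trials occur and all fail is therefore at most $\exp(-cT\varepsilon^{\operatorname{cd}(y)})$. Take a union bound over the net.

Now suppose every net point has a success, and let $\theta\ne0$ be dual feasible. Choose the net point nearest to $\theta/\|\theta\|$ and a success $t$ for it. Then
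$$\|\theta\|\kappa/2\le s_t\theta^\top z_t\le s_ty^\top w_t+h(y)\le\varepsilon .$$
Hence $\theta^\top\zeta\le2\varepsilon\|\zeta\|/\kappa$. ∎

**Construction for $k\ge2$.** The first three steps do not use the data. Let $f_1,\dots,f_n$ be the basis dual to $g_1,\dots,g_n$.

1. For $s=1,\dots,kd$, put $\zeta_s=(1,s,\dots,s^{d-1})^\top$. Any $d$ of these vectors are independent.

2. For $i=1,\dots,n$, let $S_i\subseteq\{1,\dots,kd\}$ consist of the residues modulo $kd$ of $(i-1)(d+1)+1,\dots,i(d+1)$. Since $k\ge2$, we have $|S_i|=d+1$. Choose nonzero numbers $\alpha_{i,s}$ with $\sum_{s\in S_i}\alpha_{i,s}\zeta_s=0$.

3. Put $y_s=\sum_{i:\,s\in S_i}\tau^i\alpha_{i,s}f_i$. Each $y_s^\top g_j$ is a polynomial in $\tau$. Fix $\tau>0$ that is not a root of any of these polynomials which are not identically zero.

4. Compute $v_s=v(y_s,\zeta_s)$ from (5). Split the indices $s$ into $k$ blocks of size $d$. For block $l$, define $H_l$ by $H_l\zeta_s=v_s$ for all $s$ in the block.

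Since $Dv_s=\zeta_s$, each $H_l$ is a right inverse. It has at most $d^2$ nonzero rows, so $\mathcal M(H_l)$ has at most $\gamma d^2$ nonzero generators, whatever $T$ is.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $k\ge2$, $\delta\in(0,1)$ and $T\ge C\log(2/\delta)$. Outside an event of probability at most $\delta$, the event $\mathcal E_T$ implies that the right inverses above satisfy*
$$\operatorname{err}\Big(\bigcap_{l=1}^k\mathcal M(H_l)\Big)\le C\Big(\frac{\log(2/\delta)}{T}\Big)^{1/q_k}.$$

*Proof.* The construction has three properties.

First, $n(d+1)\le(n+1)d\le q_kkd$, so each $s$ lies in at most $q_k$ of the sets $S_i$. Since $y_s^\top g_i=0$ whenever $i\le n$ and $s\notin S_i$, we get $\operatorname{cd}(y_s)\le q_k$.

Second, the choice of the $\alpha_{i,s}$ gives
$$\sum_sy_s\zeta_s^\top=0.\tag{7}$$

Third, by the choice of $\tau$, if $y_s^\top g_j=0$ then $f_i^\top g_j=0$ for every $i$ with $s\in S_i$. Hence
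$$|f_i^\top g_j|\le C\,|y_s^\top g_j|\qquad\text{for all }j\text{ and all }s\in S_i.\tag{8}$$

Let $\Theta_*+\Delta$ lie in the intersection. Put $\sigma_s=\sigma(y_s,v_s)$, $\bar\sigma=\sum_s\sigma_s$ and $\lambda_s=\|v_s\|_1>0$. By (1),
$$\Delta\zeta_s=\lambda_s(w-w'),\qquad w,w'\in\mathcal Z_w,\quad w'=-\hat Wv_s/\lambda_s,$$
where $w$ and $w'$ depend on $s$. These points satisfy
$$\lambda_s\big(h(y_s)-y_s^\top w'\big)=\sigma_s,\qquad\lambda_s\big(h(y_s)-y_s^\top w\big)=\sigma_s-y_s^\top\Delta\zeta_s .$$
All of these quantities are nonnegative. By (7), the second kind sums over $s$ to $\bar\sigma$, as does the first. Each is therefore at most $\bar\sigma$.

Write $w=\sum_j\beta_jg_j$ and $w'=\sum_j\beta_j'g_j$ with coefficients in $[-1,1]$. For $s\in S_i$, inequality (8), the triangle inequality and (2) give
$$|f_i^\top\Delta\zeta_s|\le C\lambda_s\sum_j|y_s^\top g_j|\,|\beta_j-\beta_j'|\le2C\bar\sigma .$$
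For each $i$, the vectors $\zeta_s$ with $s\in S_i$ span $\mathbb R^d$, and the $f_i$ form a basis of $\mathbb R^n$. Thus $\|\Delta\|\le C\bar\sigma$.

Finally, apply Lemma 4 to the $kd$ pairs $(y_s,\zeta_s)$ with $\varepsilon=(C\log(2/\delta)/T)^{1/q_k}\le1$. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, with persistently exciting data.*

*(a) For $k\ge2$, both $E_kT^{1/q_k}$ and its reciprocal are bounded in probability. The rate $1/T$ is attained if and only if $k\ge n+1$.*

*(b) Theorem 1(b) fails for $n$ right inverses, for every factor independent of $T$.*

*Proof.* Part (a) combines Theorems 2 and 3. For (b), note that $\mathcal M_{A,B}$ has interior points almost surely, since every $w_t$ is interior to $\mathcal Z_w$. If $n$ right inverses achieve a factor $\lambda$, then
$$E_n\le\lambda\operatorname{diam}\mathcal M_{A,B}\le2\lambda E_{n+1}.$$
By Theorems 2 and 3, $\lambda$ is at least of order $\sqrt T$ in probability. ∎

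**Remark 1.** Suppose $\mathcal Z_w$ has dimension $r$ with $1\le r<n$. For every model in $\mathcal M(H)$ or $\mathcal M_{A,B}$, the columns of $\Theta-\Theta_*$ lie in the span of $\mathcal Z_w$. Project $X_+$ orthogonally onto that span. Our proofs use only the relation $X_+=\Theta_*D+\hat W$ and $d\ge n$. Theorems 1–3 therefore hold with $r$ in place of $n$ and the same $d$, with interiors and densities taken relative to the span.

## 5. Reachability Analysis with Several Right Inverses

Let $\mathcal R_i$ be the true reachable sets for a fixed initial zonotope $\mathcal X_0$ and fixed input zonotopes $\mathcal U_i$. For a compact convex model set $\mathcal M\ni\Theta_*$, consider the recursion of Alanwar et al. (2021), with exact set operations:
$$\hat{\mathcal R}_{i+1}=\mathcal M(\hat{\mathcal R}_i\times\mathcal U_i)+\mathcal Z_w,\qquad\hat{\mathcal R}_0=\mathcal X_0 .$$
Constants in this section may also depend on $\Theta_*$.

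The rates of Section 4 carry over to this recursion. We have $\mathcal R_i\subseteq\hat{\mathcal R}_i$, and the distances $\eta_i=d_H(\hat{\mathcal R}_i,\mathcal R_i)$ obey
$$\eta_{i+1}\le\big(\|A\|+\operatorname{err}(\mathcal M)\big)\eta_i+\operatorname{err}(\mathcal M)\max_{z\in\mathcal R_i\times\mathcal U_i}\|z\| .$$
So $\eta_N=O(\operatorname{err}(\mathcal M))$ for each fixed horizon $N$ as the error tends to zero. Conversely, if $\mathcal X_0\times\mathcal U_0=\{z\}$, then $\eta_1=\max_{\Theta\in\mathcal M}\|(\Theta-\Theta_*)z\|$. The largest one-step error over unit vectors $z$ is thus exactly $\operatorname{err}(\mathcal M)$.

One could instead run the original algorithm separately for each right inverse and intersect its outputs. With $\mathcal Z=\mathcal X_0\times\mathcal U_0$, every such intersection of convex one-step enclosures contains
$$\mathcal S=\bigcap_H\operatorname{conv}\big(\mathcal M(H)\mathcal Z+\mathcal Z_w\big),$$
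where $H$ ranges over all right inverses.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $0\notin\mathcal Z$, and let $\delta\in(0,1)$. Let $q_*$ be the largest value of $\operatorname{cd}(y)$ over the facet normals $y$ of $\mathcal R_1=\Theta_*\mathcal Z+\mathcal Z_w$.*

*(a) With probability at least $1-\delta$, we have $d_H(\mathcal S,\mathcal R_1)\ge c(\delta/T)^{1/q_*}$.*

*(b) If $T\ge C\log(2/\delta)$, then outside an event of probability at most $\delta$, the event $\mathcal E_T$ implies $d_H(\mathcal S,\mathcal R_1)\le C(\log(2/\delta)/T)^{1/q_*}$.*

*Proof.* (a) Fix a unit facet normal $y$ with $\operatorname{cd}(y)=q_*$, and a point $x$ in the relative interior of that facet. Put $\varepsilon=c(\delta/T)^{1/q_*}$ with $c$ small. By Lemma 1 and a union bound, with probability at least $1-\delta$,
$$h(y)\pm y^\top w_t\ge\varepsilon\quad\text{for all }t .$$
Choose an open neighborhood $\mathcal V$ of $y$ in the unit sphere such that $\operatorname{sgn}(y^\top g_j)\,y'^\top g_j\ge|y^\top g_j|/2$ for all $y'\in\mathcal V$ and all $j$. By (2), every $y'\in\mathcal V$ satisfies $h(y')\pm y'^\top w_t\ge\varepsilon/2$. Hence $\sigma(y',v)\ge\varepsilon\|v\|_1/2$ for all $v$.

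For every right inverse and every $z\in\mathcal Z$, we have $\|Hz\|_1\ge\operatorname{dist}(0,\mathcal Z)/\rho$. Apply (6) at a point $z\in\mathcal Z$ that maximizes $y'^\top\Theta_*z$. It shows that the support function of $\mathcal M(H)\mathcal Z+\mathcal Z_w$ at $y'\in\mathcal V$ is at least $y'^\top x+c\varepsilon$.

For unit vectors $y'\notin\mathcal V$, the support function of $\mathcal R_1$ already exceeds $y'^\top x$ by a positive constant. This follows from compactness, since $y$ is the only outer unit normal at $x$.

Thus $\mathcal S$ contains a ball of radius $c\varepsilon$ around $x$. The point $x+c\varepsilon y$ is at distance $c\varepsilon$ from $\mathcal R_1$.

(b) Since $\mathcal Z$ is compact, convex and excludes the origin, it lies in the conical hull of some basis $\zeta_1,\dots,\zeta_d$. For each facet normal $y$ of $\mathcal R_1$, define a right inverse by $H_y\zeta_s=v(y,\zeta_s)$. Put $\varepsilon=(C\log(2/\delta)/T)^{1/q_*}$. Lemma 4 and the sublinearity of $\sigma(y,\cdot)$ give, with the stated probability,
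$$\sigma(y,H_yz)\le C\varepsilon\quad\text{for all these }y\text{ and all }z\in\mathcal Z .$$
By (6), $\mathcal S$ satisfies each facet inequality of the full-dimensional polytope $\mathcal R_1$ up to $C\varepsilon$. It therefore lies in a dilation of $\mathcal R_1$ by the factor $1+C\varepsilon$ about a fixed interior point. ∎

**Remark 2.** We have $q_*=n$ whenever some facet of $\mathcal R_1$ is parallel to no noise generator. If $\mathcal X_0$ is full-dimensional, this holds for almost every $A$. In that case and for $n\ge3$, two right inverses intersected before propagation converge strictly faster than all right inverses intersected afterwards, because $q_2<n$.

## 6. Evaluation

We evaluate the exponents analytically for the five-state example of Alanwar et al. (2021). No simulation is involved. The system is
$$A=\operatorname{diag}\left(\begin{bmatrix}0.9323&-0.1890\\0.1890&0.9323\end{bmatrix},\begin{bmatrix}0.8596&0.0430\\-0.0430&0.8596\end{bmatrix},0.9048\right),$$
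$$B=(0.0436,\,0.0533,\,0.0475,\,0.0453,\,0.0476)^\top ,$$
with $\mathcal X_0=[0.9,1.1]^5$ and $\mathcal U_0=[9.75,10.25]$. Take the noise uniform on $[-0.005,0.005]^5$, and collect one trajectory with i.i.d. uniform inputs. Since $A$ is Schur stable, Assumption 2 and persistent excitation hold.

Here $\operatorname{cd}(y)$ is the number of nonzero entries of $y$. A facet normal of $\mathcal R_1$ is orthogonal to four independent vectors among $B$, the columns of $A$ and the unit vectors. A vector with five nonzero entries is orthogonal to at most three of them, namely $B$ and one column from each $2\times2$ block. The normal orthogonal to $B$, the fifth unit vector, and the first and third columns of $A$ has four nonzero entries. Hence $q_*=4$.

| Right inverses | Sets intersected | Best order of their error |
|---|---|---|
| 1 | model set | does not tend to zero |
| 2 | model sets | $T^{-1/3}$ |
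| 3, 4 or 5 | model sets | $T^{-1/2}$ |
| 6 or more | model sets | $T^{-1}$ |
| all | convex one-step reachable sets | $T^{-1/4}$ |

The original example uses a noise zonotope with a single generator. By Remark 1, two right inverses then enclose the consistent set within a factor $49$, provided $D$ has full row rank and the noise samples avoid the endpoints of the segment.

## 7. Conclusion

For a full-dimensional noise zonotope, the number of right inverses needed to approximate the consistent set within a factor independent of $T$ is exactly $n+1$. For random, persistently exciting data with a tight noise bound as in Assumption 2, each fixed $k\ge2$ has the sharp rate $T^{-1/(\lfloor n/k\rfloor+1)}$, and one right inverse does not converge. The intersection should be taken before propagation. We have not optimized the factor $(nd+1)^2$ or the constants in the rates, which may grow quickly with the dimension.
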